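# Logistic network regression with unrestricted weights: nearly linear complexity under a continuous design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-hidden-layer logistic networks with $W$ real weights, none of them bounded or penalized. For real inputs, the classical complexity bound for this class grows with the fourth power of the width. We prove that on $n$ independent design points with bounded conditional densities and first moments, the class has at most $\exp\{O(W\log W\log(nW))\}$ sign patterns with high probability, in every input dimension. This is optimal up to the logarithms. For a bounded regression function and sub-Gaussian errors, the truncated least squares fit therefore has estimation error of order $W/n$ up to logarithms. With a suitable width it attains the minimax rate over $C^s$ balls on the cube, again up to logarithms. If the regression function is analytic and the width is a suitable power of $\log n$, the derivatives of the same fit converge at a random point at nearly the root-$n$ rate.

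**AMS subject classifications:** 62G08, 68Q32, 68T07.

## 1. Aims and motivations

Let $Y_i=m(X_i)+\varepsilon_i$, $i=1,\dots,n$, with $X_i\in\mathbb R^p$. For $d\ge2$, let $\mathcal Q_d$ be the class of networks

$$q(x)=c_0+\sum_{k=1}^d c_k\,\Gamma(a_k\cdot x+b_k),\qquad \Gamma(u)=\frac1{1+e^{-u}},\tag{1}$$

whose $W=d(p+2)+1$ weights are arbitrary real numbers.

Giordano & Parrella (2014) use the least squares fit over $\mathcal Q_d$ as the pilot of a bandwidth selector. Their method needs two properties of this fit. Its estimation error should be about $W/n$, and its derivatives should estimate those of $m$ with no second tuning parameter.

Their arguments do not establish either property for the class (1). For the first they invoke Barron (1993, 1994) and Chen & Shen (1998), whose estimation bounds require constraints on the weights. For the second they treat differentiation as a bounded operator on $L^2$. It is not bounded, even on $\mathcal Q_2$: take $\Gamma(ax+1)-\Gamma(ax-1)$ and let $a\to\infty$.

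The first property is an old question about sigmoidal networks. With unrestricted weights, very large terms may cancel, so the class cannot be covered by discretizing its parameters. The best published bound known to us is the Vapnik–Chervonenkis (VC) bound $O(W^2d^2)$ of Karpinski & Macintyre (1997). For fixed $p$ it gives an estimation error of order $d^4/n$. Nearly linear bounds are known for bounded integer inputs (Bartlett & Williamson, 1996), because the network is then a rational function of suitable parameters. Sontag (1997) showed that not all sets of $2W+2$ points in general position can be shattered, but this gives no bound for a typical sample. See Anthony & Bartlett (1999) for the gap between the two cases.

Our main result closes this gap, up to logarithms, for independent design points whose coordinates have bounded conditional densities and first moments (Theorem 1). It yields an oracle inequality of nearly optimal order for unconstrained least squares (Theorem 2). We also prove the second property, for analytic $m$ and at a random point (Theorem 3). We do not bound the VC dimension on arbitrary point sets, and our absolute constants are very large.

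Section 2 describes the method. Section 3 states the main results, section 4 derives rates from them, and section 5 treats derivatives. The assumptions are listed in the appendix, which contains the proofs. The letters $C$ and $c$ denote positive absolute constants.

## 2. Our proposal: From grid points to random points

Round the design to a grid of mesh $\delta$. On the grid, the argument of Bartlett & Williamson gives about $W\log(1/\delta)$ for the logarithm of the number of sign patterns. The problem is to control the design points at which rounding changes the sign, simultaneously for all networks.

For a single network this is a question about zeros on a line. Descartes' rule allows about $2^d$ of them, and the Pfaffian bounds are also exponential (Bianchini & Scarselli, 2014; Gharesifard, 2026). That would force $\log(1/\delta)\gtrsim d$. The polynomial bounds of Lezeau & Lotz (2026) require rational inner weights of controlled size. We therefore prove the following auxiliary result.

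**Proposition 1.** *Let $p=1$, $q\in\mathcal Q_d$ and $0\le s\le d$, and let $\pi$ be a polynomial of degree at most $d$. Then $q^{(s)}-\pi$ either vanishes identically or has at most $Z_d=d^{\,C}$ distinct real zeros.*

This handles one network at a time. A network chosen after seeing the design can still put thin features around design points. When $p\ge2$, Proposition 1 does not bound the number of such features.

We control them with a sequence of grids whose meshes satisfy $\delta_{h+1}=\delta_h^2$. Between consecutive grids, no network changes its sign at more than $O(W)$ design points. After $O(\log W)$ steps the mesh is so small that Khovanskii's exponential bound suffices to finish. Hence every sign pattern on the design differs from a pattern on the coarsest grid in only $O(W\log W)$ places.

## 3. Theoretical results for the rate of convergence

Let $\mathcal U\subset\mathbb R$ be a finite nonempty set of thresholds. The *label* of $y\in\mathbb R$ is $(\operatorname{sign}(y-u))_{u\in\mathcal U}$. Let $\Pi_n(\mathcal U)$ be the number of distinct label vectors of $(q(X_1),\dots,q(X_n))$ as $q$ ranges over $\mathcal Q_d$. For $\mathcal U=\{0\}$ it is the number of sign patterns.

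**Theorem 1.** *Assume (a1): the $X_i$ are independent, and each coordinate has first absolute moment at most $D$ and, given the other coordinates, a density at most $D$. Then for $0<\alpha<1$, with probability at least $1-\alpha$,*

$$\log\Pi_n(\mathcal U)\le C\,W\log W\,\log\frac{nWD|\mathcal U|}{\alpha}.$$

**Remark 1.** Networks of width $d$ shatter any set of $c\,dp$ points in general position (Baum, 1988). So $\log\Pi_n(\{0\})\ge c\min(n,W)$ almost surely, and only the logarithms can be improved.

**Remark 2.** Assumption (a1) covers nondegenerate Gaussian designs, and densities on a cube that are bounded above and below. The $X_i$ need not be identically distributed, and $D$ enters only through its logarithm. The bound is therefore nearly linear for any $n$ points of the unit cube after an independent uniform perturbation of size $n^{-100}$.

Put $\Xi=W\log W\log(nWD)$. The least squares minimum need not be attained. So let $\hat q\in\mathcal Q_d$ be any measurable choice whose residual sum of squares is within $1$ of the infimum, and let $\bar q$ be $\hat q$ truncated to $[-2,2]$. Write $\|\cdot\|$ for the $L^2$ norm under the law of $X$.

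**Theorem 2.** *Assume (a1) and (a2), that is, i.i.d. observations with $|m|\le1$ and sub-Gaussian errors. Then*

$$E\|\bar q-m\|^2\le C\inf_{q\in\mathcal Q_d}\|q-m\|^2+C\,\frac{\Xi}{n}.$$

## 4. The bounds at work

**Corollary 1.** *Assume (a1) and (a2), with $X\in[0,1]^p$ and $p$, $D$ fixed.*

*(i) Let $s\ge1$ be an integer and $d\asymp(n/\log^2n)^{p/(2s+p)}$. Then, uniformly over $m$ in a ball of $C^s([0,1]^p)$,*
$$E\|\bar q-m\|^2=O\big((\log^2n/n)^{2s/(2s+p)}\big).$$

*(ii) Suppose that $m$ has an extension whose Fourier transform satisfies $\int|\xi||\hat m(\xi)|\,d\xi<\infty$, and let $d\asymp\sqrt n/\log n$. Then $E\|\bar q-m\|^2=O(n^{-1/2}\log n)$.*

The exponent in (i) is minimax (Stone, 1982). The VC bound of Karpinski & Macintyre gives only the exponent $2s/(2s+4p)$ in (i), and $1/5$ in (ii). Part (ii) is the rate asserted in Lemma 1 of Giordano & Parrella (2014), up to a factor $\sqrt{\log n}$ and the truncation.

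**Corollary 2.** *Let $(X_i,Y_i)$ be i.i.d. with $Y_i\in\{-1,1\}$, and assume (a1). With probability at least $1-C/n$, every $q\in\mathcal Q_d$ satisfies*

$$P\{\operatorname{sign}q(X)\ne Y\}\le\frac8n\,\#\{i:\operatorname{sign}q(X_i)\ne Y_i\}+C\,\frac\Xi n .$$

## 5. Further extensions: Derivatives of the fitted network

**Theorem 3.** *Assume (a1) and (a2), with $X\in[0,1]^p$ and $p$, $D$ fixed. Let $m$ be real analytic near the cube, and let $(\log n)^{p+1}\le d\le\sqrt n$. If $X_0$ is an independent copy of $X$, then for each fixed $r\ge1$ and each coordinate $j$,*

$$\partial_j^r\hat q(X_0)-\partial_j^rm(X_0)=O_P\big(d^{\,Cr}n^{-1/2}\big).$$

**Remark 3.** Let $p=1$, let $d$ be a power of $\log n$ as in Theorem 3, and suppose that $m$ is analytic and not affine. The optimal local bandwidth of the local linear estimator depends on $m$ through $|m''(x)|^{-2/5}$. The network pilot estimates this factor at $X_0$ with relative error $n^{-1/2}$, up to logarithms. We do not obtain optimal derivative rates under finite smoothness, and we make no claim about the integrated functional $\int(\hat q'')^2$.

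## Appendix: The complexity of the unrestricted network class

**Assumptions**

(a1) $X_1,\dots,X_n$ are independent, and there is $D\ge1$ with the following property. For all $i$ and $j$, $E|X_{ij}|\le D$, and the conditional law of $X_{ij}$ given the other coordinates of $X_i$ has a density bounded by $D$.

(a2) The pairs $(X_i,Y_i)$ are i.i.d., $|m|\le1$, and $E(e^{t\varepsilon_i}\mid X_i)\le e^{t^2/2}$ for all real $t$. Other constants reduce to these by rescaling $Y$.

We use four published facts.

(F1) Any $M$ real polynomials of degree at most $\Delta$ in $W$ variables have at most $(CM\Delta)^W$ sign vectors, zero signs included (Warren, 1968; Pollack & Roy, 1993).

(F2) Consider polynomial equations of bounded degree in $v$ real variables and in $w$ functions that form a Pfaffian chain of bounded degree on $\mathbb R^v$. Their solution set has at most $2^{w^2}(Cv)^{v+w}$ connected components (Khovanskii, 1991; Gabrielov & Vorobjov, 2004).

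(F3) The real exponential field is o-minimal (Wilkie, 1996). Its definable sets are therefore Borel and obey the usual dimension rules for fibres and projections (van den Dries, 1998).

(F4) For large $x$ and $x^{0.6}\le y\le x$, the interval $[x,x+y]$ contains at least $cy/\log x$ primes (Huxley, 1972).

Sections A.1–A.3 prove Proposition 1. Section A.4 uses only its statement.

### A.1. Four elementary lemmas

**Lemma 1.** *Let $z_1,\dots,z_\nu$ lie in $|z|\le3$, and let $0<\varrho\le1$. Let $G$ be a subset of these points, at distance at least $2\varrho$ from the others. Let $F$ be holomorphic with $|F|\le1$ on the closed $\varrho$-neighbourhood of $G$. Then some polynomial of degree less than $\nu$, depending linearly on $F$, equals $F$ on $G$, vanishes at the other points, and has coefficients of total modulus at most $(C/\varrho)^\nu$. In particular,*

$$\Big|\sum_{z_i\in G}\gamma_iF(z_i)\Big|\le(C/\varrho)^\nu\max_{0\le s<\nu}\Big|\sum_i\gamma_iz_i^s\Big|.$$

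*Proof.* Remove repeated points and put $\Omega(z)=\prod(z-z_i)$. Take Hermite's polynomial
$$\frac1{2\pi i}\oint\frac{\Omega(\zeta)-\Omega(z)}{(\zeta-z)\,\Omega(\zeta)}F(\zeta)\,d\zeta,$$
integrating over the boundary of the neighbourhood. On that boundary $|\Omega|\ge\varrho^\nu$. □

**Lemma 2.** *Let $u(j)=\sum_{k\le d}\gamma_kt_k^j$ with $0<t_k\le\tau$. For integers $1\le j_1<\dots<j_d<j$,*
$$|u(j)|\le j^{d^2}\sum_i\tau^{j-j_i}|u(j_i)|.$$

*Proof.* We may assume $\tau=1$ and $t_1>\dots>t_d$. Cramer's rule gives $u(j)=\sum_i\pm\,(s_{\lambda(i)}/s_\mu)(t)\,u(j_i)$, where the $s$ are Schur polynomials and $\lambda(i)\supseteq\mu$. We have $s_\mu(t)\ge t^\mu$. Each monomial of $s_\lambda$ is at most $t^\lambda\le t^\mu$, and there are $s_\lambda(1,\dots,1)\le j^{d^2}$ of them. □

**Lemma 3.** *Let $F$ be a sum of periodic functions on $\mathbb R$ with periods $y_1,\dots,y_d$, and let $I$ be a closed interval of length at least $\sum y_k$. Then*
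$$|F(t)|\le\prod_k\big(3+2\operatorname{dist}(t,I)/y_k\big)\,\sup_I|F|.$$

*Proof.* Apply induction to $F(\cdot+y_d)-F$ on $I$ shortened by $y_d$. Then telescope from $I$ to $t$ in steps of $y_d$. □

**Lemma 4.** *Let $Q\ge1$ be an integer, and let $G$ be holomorphic with $|G|\le A$ for $|\xi_1|,|\xi_2|\le3$. If $\mathcal S$ is $1/(4Q^2)$-dense in $[-1,1]^2$, then $|G(0)|\le2\sup_{\mathcal S}|G|+CA3^{-Q}$.*

*Proof.* The Taylor polynomial of degree $Q$ has error at most $A3^{-Q}$ on the square. By Markov's inequality, its partial derivatives there are at most $Q^2$ times its maximum. □

### A.2. A lower bound for some Taylor coefficient

The argument uses the poles of the units, as Fefferman (1994) did for identifiability. It combines power sum estimates in the style of Turán (1984) with Möbius inversion and an uncertainty argument in the style of Donoho & Stark (1989).

Put $\Lambda(u)=1/(e^u-1)$. We have $\Gamma(-u)=\Lambda(u)-2\Lambda(2u)$ and $\Lambda(-u)=-1-\Lambda(u)$. After doubling $d$, merging equal terms and renaming the weights, a nonconstant univariate network is therefore a constant plus

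$$f(z)=\sum_{k=1}^dc_k\,\Lambda(b_k-a_kz),$$

with $a_k>0$, $c_k\neq0$ and distinct pairs $(a_k,b_k)$. We call the terms *units*, the $a_k$ *slopes* and the $x_k=b_k/a_k$ *centres*. Put $w_k=c_k/a_k$. In this section we assume that $0$ is not a centre.

Up to a constant, a unit has two expansions near $0$:

$$\sum_{j\in\mathbb Z}\frac{w_k}{\zeta_{kj}-z},\quad\text{where }\zeta_{kj}=x_k+\frac{2\pi ij}{a_k},\qquad\text{and}\qquad \pm c_k\sum_{j\ge1}e^{-j|b_k|}e^{\pm ja_kz}.\tag{2}$$

The first sum is taken symmetrically, and $\pm$ is the sign of $b_k$. We call the terms of the second sum *harmonics*.

**Parameters.** Let $P=\max(d^4,P_0)$, where $P_0$ is a large absolute integer. Put
$$N=P^{100000},\qquad\eta=1/P,\qquad Q=P^2 .$$
Write $A\lesssim B$ for $A\le e^{CP}B$. This absorbs factors $N^{Cd^2}$. A quantity is *negligible* if its modulus is $\lesssim e^{-Q}$, and we write "negl" for such a quantity.

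By the pigeonhole principle, there are integers $B_0\in[N^{0.01},2N^{0.01}]$ and $B_1\in[N^{0.99},2N^{0.99}]$ such that no $|b_k|$ lies in $(B_0,e^{100\eta}B_0)$ or in $(e^{-100\eta}B_1,B_1)$. We divide the units into three classes.

- A unit is *near* if $|b_k|\le B_0$. We keep its poles with $|j|\le J=N^{0.01}$.
- A unit is *far* if $|b_k|\ge B_1$. We keep its harmonics with $j\le L=\lfloor e^{4\eta}j_0\rfloor$, where $j_0=e^{2\eta}N/B_1$.
- The other units are *middle*. We keep them whole.

At most $\nu=N^{0.011}$ poles of near units are kept, and at most $\nu$ harmonics of far units.

**Blocks.** Link two kept poles if $|\zeta-\zeta'|\le N^{-6}\max(|\zeta|,|\zeta'|)$. A *pole block* is a connected component. Its relative diameter is at most $N^{-5}$, so it contains at most one pole of each unit. Choose a member $\zeta_g$ of each block $g$, and define its size by
$$S_g=\max_{s<d}\Big|\sum_{i\in g}w_i(\zeta_i/\zeta_g)^s\Big|.$$
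Define *frequency blocks*, with representatives $\omega_g$ and sizes $S_g$, in the same way from the kept harmonics $\gamma e^{\omega z}$.

**Clusters.** Within each class, link two units if $|\log(a_k/a_l)|\le N^{-4}$. For middle and far units, require also that $b_k$ and $b_l$ have the same sign. The components are *slope groups*. Within a near or middle slope group, link two units if $|b_k-b_l|\le N^{-4}$. These components are *clusters*. Choose a member $(a_{\mathcal C},b_{\mathcal C})$ of each cluster $\mathcal C$, with centre $x_{\mathcal C}$, and put
$$S_{\mathcal C}=\max_{s,s'<d}\Big|\sum_{k\in\mathcal C}w_k(a_k/a_{\mathcal C})^s(b_k-b_{\mathcal C})^{s'}\Big|>0 .$$

Lemma 1, applied in each variable, gives

$$\Big|\sum_{k\in\mathcal C}w_kF(a_k,b_k)\Big|\lesssim S_{\mathcal C}\sup|F|\tag{3}$$

for $F$ holomorphic on $|a/a_{\mathcal C}-1|\le2N^{-2}$, $|b-b_{\mathcal C}|\le2N^{-2}$. The one-variable version holds for blocks. Thus a block or cluster can be bounded above as if it were a single term with coefficient $S$. All upper bounds below are obtained in this way.

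The *pieces* of $f$ are the pole blocks, the middle clusters and the frequency blocks. Blocks of size zero vanish and are ignored. For the three kinds of piece, put respectively

$$\psi_g(r)=S_g|\zeta_g|^{-r-1},\qquad\psi_{\mathcal C}(r)=S_{\mathcal C}|x_{\mathcal C}|^{-r-1},\qquad\psi_g(r)=S_g|\omega_g|^r/r!\,,$$

and let $\psi(r)$ be the maximum over all pieces. For $r\ge N$, the $r$-th Taylor coefficient of a piece $g$ is $\lesssim\psi_g(r)e^{Cr/N^2}$.

**Lemma 5.** *Let $N\le r\le e^\eta N$, and let $h_j$ be the contribution of the $j$-th harmonics of all far units to $f^{(r)}(0)/r!$. Then:*

1. *$\psi(r)>0$.*
2. *The omitted poles of near units contribute at most $e^{-\eta^2N}\psi(r)$, and $\sum_{j>L}|h_j|\le e^{-\eta^2N}\psi(r)$.*
3. *Every cluster satisfies $S_{\mathcal C}a_{\mathcal C}^{r+1}\lesssim N^{r+1}\psi(r)$.*

*Proof.* For a middle cluster, (1) and (3) are immediate.

Let $\mathcal C$ be a near cluster, and let $\ell\in(J/2,2J/3]$ be prime. Suppose that a kept pole $\zeta_{lj}$ is linked to $\zeta_{k\ell}$, with $k\in\mathcal C$. Comparing imaginary parts gives $j/\ell=(a_l/a_k)(1+O(N^{-6}))$ and $0<j<2\ell$. If $j=\ell$, comparing real parts as well shows that $l\in\mathcal C$. Otherwise $j/\ell$ is a reduced fraction. Such fractions are $J^{-2}$ apart, so this happens for at most one prime for each pair $(k,l)$.

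Hence there are $2d$ primes $\ell$ for which $\{\zeta_{k\ell}:k\in\mathcal C\}$ is a union of blocks. Let $S^*$ be the largest size among these blocks. Put $\beta_k=a_{\mathcal C}(x_k-x_{\mathcal C})$ and $\upsilon_k=a_{\mathcal C}/a_k-1$. For these primes and $s<2d$,
$$\Big|\sum_{k\in\mathcal C}w_k(\beta_k+2\pi i\ell\upsilon_k)^s\Big|\lesssim S^*.$$
The sum is a polynomial in $\ell$. Lagrange interpolation gives $|\sum w_k\beta_k^s\upsilon_k^{s'}|\lesssim S^*$ for $s,s'<d$. Lemma 1 in the variables $(\beta,\upsilon)$ then gives $S_{\mathcal C}\lesssim S^*$. This proves (1) when there is a near cluster, and (3) for such clusters. The omitted poles of $\mathcal C$ are at least $1.4$ times as far from $0$ as these blocks. By (3) they contribute $\lesssim1.3^{-r}\psi(r)$.

Now take a far slope group. The same argument gives $d$ primes $\ell\in[j_0,e^\eta j_0]$ for which its $\ell$-th harmonics form a union of blocks. For each of them the contribution is $\lesssim\psi(r)$. The harmonics cannot sum to zero identically for all $d$ primes, by Descartes' rule applied to the units of one fixed slope. This completes (1).

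For $j\ge j_0$, the derivative of $r\log j-B_1j$ is at most $-\eta B_1/2$. By Lemma 2, for $j>L$ the $j$-th harmonics of the group contribute
$$\lesssim j^{d^2}\exp\{-\eta B_1(j-e^\eta j_0)/2\}\,\psi(r).$$
The sum over $j>L$ is $\lesssim e^{-3\eta^2N/2}\psi(r)$, which completes (2). □

The next lemma recovers each term of a sum supported near arithmetic progressions, with only a small polynomial loss. We shall apply it once to frequencies and once to poles.

**Lemma 6.** *Let $s_0,\kappa>0$. Take at most $d$ numbers $v_i\in[N^{-1}s_0,N^{-0.005}s_0]$ with $\kappa s_0\le N^{-0.005}v_i$. Let $\Phi_i(s,r,\theta)$ vanish for $|\theta-1|>\kappa$, and put*
$$\lambda_v(s,r)=\sum_i\Phi_i(s,r,v_i/v),\qquad F(s,r)=\sum_{j\ge1}\lambda_{s/j}(s,r).$$
*Let $\mathcal X$ be the $\epsilon$-neighbourhood of the multiples of at most $d$ numbers $y$, each satisfying $y\ge e^\eta\max v_i$ and $\epsilon\le N^{-0.005}\min(y,s_0)$.*

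*Fix $(s_*,r_*)$ with $|s_*-s_0|\le s_0/4$. Suppose there are coordinates $\xi_1=(s-s_*)/\varrho$ and $\xi_2(s,r)$ centred at this point, with $P^{-20}s_0\le\varrho\le s_0/10$, such that:*

- *for each $\theta$, $\Phi_i$ is holomorphic and $\lesssim1$ on $|\xi_1|,|\xi_2|\le3$;*
- *for each real $s$ with $|\xi_1|\le1$, the odd integers $r$ give a $P^{-10}$-dense set of values of $\xi_2$ in $[-1,1]$.*

*Then for every $v>0$,*
$$|\lambda_v(s_*,r_*)|\le N^{0.002}\sup|F(s,r)|+\mathrm{negl},$$
*where the supremum is over real $s\notin\mathcal X$ and odd $r$ with $|\xi_1|,|\xi_2|\le1$.*

*Proof.* Put $G_v=\sum_{j\ge1}\lambda_{v/j}$. Möbius inversion gives $\lambda_v=\sum_{k\ge1}\mu(k)G_{v/k}$. We may assume $v\le e^{\eta/2}\max v_i$, since otherwise $\lambda_v=0$. For each $i$, at most one integer $j_i$ satisfies $|j_iv_i/v-1|\le\kappa$, and $j_i\le3N$. The function $G_{v/k}$ vanishes unless $k$ divides some $j_i$. By the divisor bound, the inversion has at most $dN^{0.001}$ nonzero terms. It is therefore enough to show

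$$|G_v(s_*,r_*)|\le2\sup|F|+\mathrm{negl}\qquad\text{for }\tfrac12\min v_i\le v\le e^{\eta/2}\max v_i.\tag{4}$$

Put $\ell_0=s_0/v$, and consider primes $\ell\in[\ell_0/2,2\ell_0]$. Call $\ell$ *bad* if $\ell v\in\mathcal X$, or if $|jv_i/(\ell v)-1|\le\kappa$ for some $i$ and some $j$ not divisible by $\ell$. If $\ell$ is not bad, then $F(\ell v,r)=G_v(\ell v,r)$.

A bad prime gives a reduced fraction $j/\ell$ within $CN^{-0.005}/\ell_0$ of one of the numbers $v/v_i$ or $v/y$. For $v/y$, the fraction is reduced because $0<j<\ell$. Distinct fractions of this kind are at least $1/(4\ell_0^2)$ apart. So there are at most $CdN^{-0.005}\ell_0$ bad primes.

By (F4), every subinterval of length $P^{-100}\ell_0$ contains at least $cN^{-0.001}\ell_0/\log N$ primes, hence one that is not bad. Lemma 4 now gives (4). □

**Lemma 7.** *Some integer $r\in[N,e^\eta N]$ satisfies $|f^{(r)}(0)|/r!\ge e^{-\eta^2N/2}\psi(r)$.*

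*Proof.* Suppose not. By Lemma 5, the sum of the pieces then has Taylor coefficients at most $2e^{-\eta^2N/2}\psi(r)$ throughout this range. For a function $F$, write $F_r(t)=F^{(r)}(it)/r!$.

**Step 1: reduction to one scale.** Let $\sigma(r)=(r+1)\psi_g(r+1)/\psi_g(r)$, where $g$ is a piece attaining $\psi(r)$. Each sequence $r!\,\psi_g(r)$ is log-convex, so
$$\sigma(r)\le(r+1)\psi(r+1)/\psi(r)\le\sigma(r+1).$$
Moreover, $\log\sigma(r)$ is within $2\log N$ of one of the $2d$ numbers $\log a_k$ and $-\log|x_k|$. So, with $H=N/P^3$, there are $10H$ consecutive values of $r$ on which $\sigma$ varies by a factor of at most $e^\eta$.

All our definitions are covariant under rescaling of $z$. Rescale so that $\sigma/N\in[1,e^\eta]$ on this run. Then $\psi(r+1)/\psi(r)\in[e^{-2\eta},e^{2\eta}]$ there.

Define the radius of a piece as $|\zeta_g|$, $|x_{\mathcal C}|$ or $N/|\omega_g|$. If it lies outside $[e^{-5\eta},e^{5\eta}]$, then $\psi_g/\psi$ is monotone on the run and changes by a factor of at least $e^\eta$ per step. Hence $\psi_g\le e^{-\eta H}\psi$ on the central $8H$ values. Discard these pieces. Let $R$, $M$ and $E$ be the sums of the remaining pole blocks, middle clusters and frequency blocks.

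Let $r$ be among the first $7H$ of these values. The Taylor coefficient of $R+M+E$ of order $r+s$ is $\lesssim2^s\psi(r)$ for all $s\ge0$, and $\lesssim e^{-\eta H}2^s\psi(r)$ for $s\le H$. Multiply by $\binom{r+s}s(it)^s$ and sum. With $T=P^{-5}$, and since $(1-4T)^{-r-1}\le e^{10NT}$, we get

$$|R_r(t)+M_r(t)+E_r(t)|\le e^{-\sqrt N}\psi(r),\qquad|t|\le T.\tag{5}$$

The three classes now have separated slopes:

- A near unit with a remaining pole of height at most $T$ has $a_k\le e^{7\eta}B_0$.
- A remaining middle unit has $e^{94\eta}B_0\le a_k\le e^{-94\eta}B_1$.
- A far unit that contributes to $E$ has $e^{-12\eta}B_1\le a_k\le2N$.

**Step 2: the middle clusters control the rest.** Let $\mathsf M(r)$ be the maximum of $\psi_{\mathcal C}(r)$ over the remaining middle clusters, or $0$ if there are none. Put
$$\mathsf M'=\mathsf M+e^{-\sqrt N}\psi,\qquad\mathsf R(r)=\max_g\max_{|t|\le T}S_g|\zeta_g-it|^{-r-1},$$
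where $g$ runs over the remaining pole blocks. These quantities change by a factor of at most $2$ when $r$ increases by one. We have $|M_r(t)|\lesssim\mathsf M(r)$ for $|t|\le1$.

Call $t\in[-T/2,T/2]$ *free* if it is at distance at least $N^{-0.48}$ from every $\operatorname{Im}\zeta_g$. If $t_g$ is the point of $[-T,T]$ nearest to $\operatorname{Im}\zeta_g$, then $|\zeta_g-it|^2\ge|\zeta_g-it_g|^2+(t-t_g)^2$. So $|R_r(t)|\lesssim e^{-cN^{0.04}}\mathsf R(r)$ at free points.

Some interval of length $N^{-0.02}$ consists of free points. The function $E_r$ is a sum of at most $d$ periodic functions with periods in $[\pi/N,7N^{-0.99}]$. So (5) and Lemma 3 give

$$|E_r(t)|\lesssim(1+|t|)^d\big(\mathsf M'(r)+e^{-cN^{0.04}}\mathsf R(r)\big),\qquad t\in\mathbb R.\tag{6}$$

By (5), the same bound holds for $R_r$ on $[-T,T]$.

Apply Lemma 1 to the points $1/(\zeta-it)$, with $G$ a block and $\varrho=N^{-7}$. It gives
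$$S_g|\zeta_g-it|^{-r-1}\le N^{C\nu}\max_{s<\nu}|R_{r+s}(t)|.$$
Since $N^{C\nu}e^{-cN^{0.04}}$ is tiny, the term in $\mathsf R$ can be absorbed, and $\mathsf R\le e^{N^{0.02}}\mathsf M'$. Likewise, (6) and Lemma 1 with the points $\omega/N$ give $\psi_g\le e^{N^{0.02}}\mathsf M'$ for the remaining frequency blocks.

Some remaining piece attains $\psi$, so $\psi\le e^{N^{0.02}}\mathsf M'$. It follows that $\mathsf M'\le2\mathsf M$ on a run of $6H$ values of $r$.

**Step 3: normalization.** The function $\log\mathsf M$ is a maximum of at most $d$ affine functions of $r$. So a single cluster $\mathcal C_0$ attains it on a run of $6N/P^4$ values. Let $r_0$ be the midpoint of this run.

Rescale $z$ by a factor within $e^{\pm5\eta}$, and multiply $f$ by a constant, so that $|x_{\mathcal C_0}|=S_{\mathcal C_0}=1$. By symmetry assume $x_{\mathcal C_0}=1$. Now $\mathsf M=1$ on the run. For $|r-r_0|\le N/P^4$, the clusters with $\big|\log|x_{\mathcal C}|\big|>P^6/N$ are negligible, and we remove them from $M$.

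For these $r$ and $0\le t\le T/3$, we have shown the following.

(i) $R_r+M_r+E_r$ is negligible.

(ii) $|R_r|\lesssim1$, and $R_r$ is negligible outside the $2N^{-0.48}$-neighbourhood of at most $\nu$ points. These points are multiples of numbers $2\pi/a_k$ with $a_k\le e^{-\eta}\min a_{\mathcal C}$.

(iii) The blocks of $E$ have $\psi_g(r)\le2e^{N^{0.02}}$. Their frequencies are multiples of slopes $a_k\ge e^\eta\max a_{\mathcal C}$, and these slopes are at least $N^{0.99}/2$.

The middle slopes lie in $[N^{0.01}/2,\,3N^{0.99}]$. Choose a number in $[N^{0.2},2N^{0.2}]$ that is not within a factor $e^\eta$ of any of them. Split $M=M^-+M^+$ into the clusters with slopes below and above it.

For $1\le h\le5Q$, define
$$\mathcal B_h=\{(t,r):\ |t-T/6|\le hP^{-8},\ |r-r_0|\le hNP^{-8},\ r\text{ odd}\},\qquad V_h=\sup_{\mathcal B_h}|R_r(t)|.$$
Steps 4 and 5 prove

$$V_h\le\tfrac14V_{h+3}+\mathrm{negl}.\tag{7}$$

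Write $V=V_{h+3}$.

**Step 4: inversion on the frequency side.** Put $\mathfrak p(\omega,r)=\omega^re^{-\omega}/r!$. By (2) and (3), the harmonics of a middle cluster with $|ja_{\mathcal C}-r|>N^{0.51}$ have a negligible sum for $|t|\le1$, because their weights $\mathfrak p(j|b_{\mathcal C}|,r)$ lie in the tails of a gamma density. We omit them in this step.

With $\tau=P^{-10}$, put
$$\hat F(\omega)=\frac1{2\sqrt\pi\,\tau}\int_{\mathbb R}F_r(t)\,e^{-i\omega t-(t-t_0)^2/(4\tau^2)}\,dt .$$
This sends $e^{i\omega't}$ to $e^{i(\omega'-\omega)t_0-\tau^2(\omega'-\omega)^2}$. By Fourier inversion, $|F_r(t_0)|\le\tau\int|\hat F|$.

For $F=M+E$, the part $|t-t_0|>P^{-8}$ of the integral is negligible, by (3) and (6). So (i) and (ii) give, for $(t_0,r)\in\mathcal B_{h+2}$ and all real $\omega$,

$$|\hat M+\hat E|\le C\nu N^{-0.48}\tau^{-1}V+\mathrm{negl}\le N^{-0.46}V+\mathrm{negl}.\tag{8}$$

By (iii), $\hat E$ is negligible outside the $N^{0.02}$-neighbourhood of the frequencies of $E$, and so is its integral there.

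We treat $\omega>0$, where only clusters with $x_{\mathcal C}>0$ matter. The case $\omega<0$ is symmetric. Put $\kappa=P^{12}/N$. For $|\theta-1|\le\kappa$, with $\theta_k=\theta a_k/a_{\mathcal C}$, define

$$\Phi_{\mathcal C}(\omega,r,\theta)=\mathfrak p(\omega,r)\sum_{k\in\mathcal C}c_k\,\theta_k^{\,r}\,e^{-\omega(\theta_kx_k-1)}\,e^{i\omega(\theta_k-1)t_0-\tau^2\omega^2(\theta_k-1)^2},\tag{9}$$

and set $\Phi_{\mathcal C}=0$ for other $\theta$. For $\omega\in[N/2,2N]$,
$$\hat M(\omega)=\sum_{\mathcal C}\sum_{j\ge1}\Phi_{\mathcal C}(\omega,r,ja_{\mathcal C}/\omega)+\mathrm{negl}.$$

We apply Lemma 6 with $s=\omega$, $s_0=N$, $v_{\mathcal C}=a_{\mathcal C}$ and $\epsilon=N^{0.02}$. The numbers $y$ are the slopes in (iii). At a point with $|\omega_*-r_*|\le2N^{0.51}$, use
$$\xi_1=\frac{\omega-\omega_*}{NP^{-13}},\qquad\xi_2=\frac{(r-\omega)-(r_*-\omega_*)}{\sqrt N}.$$
By Stirling's formula, $\mathfrak p$ is bounded on the polydisc. The other exponents in (9) have derivatives $O(P^{12}/N)$ in $\omega$ and $r$, so they vary by $O(1)$. Since $S_{\mathcal C}\le x_{\mathcal C}^{r+1}$, the sum in (9) at the centre is
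$$\lesssim(\theta x_{\mathcal C})^re^{-\omega(\theta x_{\mathcal C}-1)}\le e^{(r-\omega)(\theta x_{\mathcal C}-1)}\le C .$$
The hypotheses of Lemma 6 therefore hold. With (8), it gives

$$|\lambda_v(\omega,r)|\le N^{-0.458}V+\mathrm{negl}\qquad\text{for }(t_0,r)\in\mathcal B_{h+1},\ |\omega-r|\le2N^{0.51}.\tag{10}$$

Each $\lambda_v$ involves clusters from only one of $M^-$ and $M^+$. Up to a negligible error, $\hat M^-(\omega)$ is a sum of at most $d$ such terms, and it is negligible for $\big||\omega|-r\big|>2N^{0.51}$. With (8), this gives $|\hat M^++\hat E|\le N^{-0.45}V+\mathrm{negl}$ for all $\omega$.

The clusters of $M^+$ have $O(dN^{0.31})$ harmonics left. Hence $|\hat M^++\hat E|$ has a negligible integral outside a set of measure $N^{0.32}$. Fourier inversion bounds $M^+_r+E_r$, and (i) gives

$$|R_r(t)+M^-_r(t)|\le N^{-0.13}V+\mathrm{negl}\qquad\text{on }\mathcal B_{h+1}.\tag{11}$$

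**Step 5: inversion on the pole side.** Now put $v_{\mathcal C}=2\pi/a_{\mathcal C}$ for the clusters of $M^-$, and $\kappa=P^7/\sqrt N$. For $|\theta-1|\le\kappa$, with $\theta_k=\theta a_{\mathcal C}/a_k$, define
$$\Phi_{\mathcal C}(t,r,\theta)=\sum_{k\in\mathcal C}w_k\big(|x_k|\pm it(\theta_k-1)\big)^{-r-1},$$
where $\pm$ is the sign of $x_{\mathcal C}$. Set $\Phi_{\mathcal C}=0$ for other $\theta$. Since $r+1$ is even, (2) gives
$$M^-_r(t)=\sum_{\mathcal C}\sum_{j\ge1}\Phi_{\mathcal C}(t,r,jv_{\mathcal C}/t)+\mathrm{negl}.$$

We apply Lemma 6 with $s=t$, $s_0=T/6$ and $\epsilon=2N^{-0.48}$. The numbers $y$ are those in (ii). At $(t_*,r_*)\in\mathcal B_h$, use
$$\xi_1=P^{20}(t-t_*),\qquad\xi_2=\frac{(r+1)t-(r_*+1)t_*}{\sqrt N\,P^{-8}}.$$
The logarithm of the power in $\Phi_{\mathcal C}$ equals $\mp i(r+1)t(\theta_k-1)$ plus a remainder. The first term varies by $O(1)$ on the polydisc. The remainder is holomorphic and $O(P^6)$ for $|t-t_*|\le T/20$ and $|r-r_*|\le N/2$, so by Cauchy's estimate it also varies by $O(1)$. At the centre $|\Phi_{\mathcal C}|\lesssim1$. So the hypotheses hold.

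Outside $\mathcal X$ the term $R_r$ is negligible, and (11) bounds $M^-_r$ there. Lemma 6 gives $|M^-_r|\le N^{-0.12}V+\mathrm{negl}$ on all of $\mathcal B_h$. Together with (11), this proves (7).

**Step 6: contradiction.** Iterate (7) $Q$ times and use (ii). It follows that $V_4$ is negligible. By (10) with $h=1$, the frequency-side $\lambda_v$ is negligible for $(t_0,r)\in\mathcal B_2$.

Take $t_0=T/6$ and $v=a_{\mathcal C_0}=b_{\mathcal C_0}$, so that $\theta_k=a_k/v$ and $\theta_kx_k=b_k/v$. Fix $\omega$ within $NP^{-9}$ of $r_0$. Let $r$ run through $d$ consecutive odd integers next to $\omega$; for these, $\mathfrak p\ge c/\sqrt N$.

Apply Lemma 1 to (9), with the points $\theta_k^2$ and $\varrho=N^{-5}$. Let $G$ consist of the remaining units in the slope group of $\mathcal C_0$. On the $\varrho$-neighbourhood of $G$, both $\theta^r$ and the last factor of (9) have bounded holomorphic reciprocals. We conclude that
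$$\sum_{k\in G}w_k\,\theta_k^{\,s}\,e^{-\omega(b_k-v)/v}\quad\text{is negligible for all }s<d.$$

Here $|b_k-v|\le0.1$. Take $\omega=r_0+jv$ for $0\le j<d$, and apply Lemma 1 again, with the points $e^{-(b_k-v)}$ and the subset $\mathcal C_0$. It follows that $\sum_{k\in\mathcal C_0}w_k\theta_k^s(b_k-v)^{s'}$ is negligible for all $s,s'<d$. This contradicts $S_{\mathcal C_0}=1$. □

### A.3. Counting the zeros

*Proof of Proposition 1.* The case of constant $q$ is trivial, so let $f$ be as in A.2. At a base point $x$, the offsets become $b_k(x)=a_k(x_k-x)$.

Fix an admissible integer $B_1$ and an integer $r\in[N,e^\eta N]$. The points $x_k$ and $x_k\pm B_1/a_k$ cut the line into at most $3d+1$ open intervals. On each of them, the set of far units and the signs of the $b_k(x)$ are constant. We work on one such interval.

The function $\Lambda_0(b)=\Lambda(b)-1/b$ is holomorphic and bounded for $|\operatorname{Im}b|\le6$. So $|\Lambda_0^{(r)}|/r!\le C$ for $|\operatorname{Im}b|\le5$. Its Chebyshev expansion on $[-2N,2N]$ gives a real polynomial of degree $N^4$ within $e^{-N^2}$ of $\Lambda_0^{(r)}/r!$ on the unit neighbourhood of $[-N,N]$.

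In $f^{(r)}(x)/r!$, make this replacement for the units that are not far, and delete the harmonics $j>L$ of the far units. Call the result $A(x)$. Put
$$\mu_s(x)=\sum_{k\text{ not far}}c_ka_k^r\,(b_k(x)/N)^s,\qquad\Psi(x)=e^P\max_{0\le s<d}\max\big\{|h_{L+1+s}(x)|,\ e^{-N^2}|\mu_s(x)|\big\}.$$
Lemma 1 with the points $b_k(x)/N$, and Lemma 2 with the nodes $L+1,\dots,L+d$, give
$$|f^{(r)}/r!-A|\le\Psi .$$
So $f^{(r)}$ has no zero on the set $\{|A|>\Psi\}$.

This set is determined by the signs of $4d$ functions. After multiplication by $\prod_k(x-x_k)^{r+1}$, each is a sum of at most $N$ real exponentials with polynomial coefficients of degree at most $2N^4$. By Rolle's theorem, such a sum vanishes identically or has fewer than $3N^5$ real zeros. So the set is a union of at most $N^6$ intervals.

Now let $x$ be any point that is not a cut point for any $B_1$. Apply Lemmas 5 and 7 with base point $x$. For the resulting $B_1$ and $r$,
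$$\Psi(x)\lesssim e^{-\eta^2N}\psi(r),\qquad|f^{(r)}(x)|/r!\ge e^{-\eta^2N/2}\psi(r)>0 .$$
Hence $|A(x)|>\Psi(x)$.

Thus the line, apart from at most $3dN$ points, is covered by at most $N^9$ intervals. On each of them some $f^{(r)}$ with $N\le r\le2N$ has no zero. If necessary we enlarge $P$ to the fourth power of twice the original width, so that $r-s>\deg\pi$. By Rolle's theorem, $q^{(s)}-\pi$ has at most $2N$ zeros on each interval. The total is at most $N^{11}\le d^{\,C}$. □

### A.4. From zeros to sample complexity

Assume (a1). Put
$$A=nWD|\mathcal U|/\alpha,\qquad R=\lceil A^2\rceil,\qquad\delta_h=R^{-C_02^h},$$
where $C_0$ is a large absolute integer. Let $[x]_h$ be $x$ with each coordinate rounded down to $\delta_h\mathbb Z$. These grids are nested. By Markov's inequality, all the $X_i$ lie in $[-R,R]^p$ with probability at least $1-\alpha/4$. The events below are measurable by (F3).

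The first lemma is the observation of Bartlett & Williamson (1996).

**Lemma 8.** *On any $M$ points of $\delta_h\mathbb Z^p\cap[-R,R]^p$, the class $\mathcal Q_d$ has at most $(CM|\mathcal U|WR/\delta_h)^W$ label vectors.*

*Proof.* Use the $W$ variables $c_k$, $e^{-b_k}$ and $e^{-\delta_ha_{kj}}$. After clearing positive denominators, $q(x)-u$ at a grid point is a polynomial in them of degree at most $CWR/\delta_h$. Apply (F1). □

Let $S_h(q)$ be the set of $x\in[-R,R]^p$ for which $q([x]_h)$ and $q([x]_{h+1})$ have different labels.

**Lemma 9.** *With probability at least $1-2\delta_h$, every $q\in\mathcal Q_d$ has $X_i\in S_h(q)$ for fewer than $20W$ indices $i$.*

*Proof.* Fix $q$, and round the coordinates of $X_i$ one at a time. At step $j$, condition on the other coordinates. A change of label requires $X_{ij}$ to lie within $\delta_h$ of a zero of some $q-u$ that does not vanish identically on the line in question. By Proposition 1 and (a1),
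$$P\{X_i\in S_h(q)\}\le4p|\mathcal U|Z_dD\delta_h\le\delta_h^{1/2}.$$

We symmetrize with a long ghost sample, as in Shawe-Taylor, Anthony & Biggs (1993). Put $M=\lfloor\delta_h^{-1/2}/(2n)\rfloor\ge\delta_h^{-1/4}$. Form an $n\times M$ array whose $i$-th row is $X_i$ followed by independent copies of it.

Suppose that some $S_h(q)$ contains $20W$ of the $X_i$. With conditional probability at least $1/2$, it contains none of the copies. Its trace on the array then has at least $20W$ entries, all in the first column.

By Lemma 8 on the finer grid, there are at most $(CnM|\mathcal U|WR/\delta_h^2)^W\le\delta_h^{-4W}$ traces. Permute each row independently at random, which preserves the law of the array. A fixed trace with at least $20W$ entries lands in the first column with probability at most $M^{-20W}\le\delta_h^{5W}$. The event in question therefore has probability at most $2\delta_h^W$. □

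The last lemma makes the dimension count of Sontag (1997) quantitative. It uses Vitushkin's method of counting cubes (Yomdin & Comte, 2004). Related tube bounds are in Lezeau & Lotz (2026).

**Lemma 10.** *There is $h^*\le C\log W$ such that the following holds with probability at least $1-\alpha/4$. For every nonconstant $q\in\mathcal Q_d$, at most $W$ of the points $X_i\in[-R,R]^p$ are within sup-distance $\delta_{h^*}$ of $q^{-1}(\mathcal U)$.*

*Proof.* Put $k=W+1$ and $v=kp$, and fix $u_1,\dots,u_k\in\mathcal U$. Let $\mathcal T\subset\mathbb R^v$ be the set of $(x_1,\dots,x_k)$ such that $q(x_i)=u_i$ for all $i$, for some nonconstant $q$. Each level set of such a $q$ has dimension at most $p-1$. By (F3), $\dim\mathcal T\le W+k(p-1)<v$. So $\mathcal T$ is a null set.

The intersection of $\mathcal T$ with an affine subspace is a projection of the solution set of
$$q(x_i)=u_i\ \ (i\le k),\qquad s\,\{q(x')-q(x'')\}=1,$$
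together with linear equations. The unknowns are the weights, the $x_i$, and $x'$, $x''$, $s$. There are $O(W^2)$ unknowns. The $O(W^2)$ values of $\Gamma$ that occur form a Pfaffian chain of degree $3$. By (F2), the intersection has at most $B=e^{CW^4}$ components.

Take a grid of mesh $\delta\le1$, shifted so that no vertex lies in $\mathcal T$. If a closed grid cube meets $\mathcal T$, choose a face of least dimension that meets $\mathcal T$. This face has positive dimension, and its relative boundary misses $\mathcal T$. So its relative interior contains a whole component of the intersection of $\mathcal T$ with its affine span.

Counting the possible spans, at most $C^vB(R/\delta)^{v-1}$ of the cubes that meet $[-2R,2R]^v$ can meet $\mathcal T$. By (a1), any $k$ design points have joint density at most $D^v$. So the probability that they lie in $[-R,R]^v$ and within $\delta$ of $\mathcal T$ is at most $B(CDR)^v\delta$.

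A union bound over indices and thresholds gives at most $A^{CW^4}\delta$. This is below $\alpha/4$ for $\delta=\delta_{h^*}$ with a suitable $h^*\le C\log W$. □

*Proof of Theorem 1.* With probability at least $1-\alpha$, the design lies in $[-R,R]^p$, the conclusion of Lemma 9 holds for every $h<h^*$, and that of Lemma 10 holds.

If $q(X_i)$ and $q([X_i]_{h^*})$ have different labels, then $q$ is nonconstant and takes a value of $\mathcal U$ on the segment between the two points. Hence, for every $q$, the labels of $q(X_i)$ and $q([X_i]_0)$ differ for at most $20Wh^*+W$ indices.

A label vector is determined by the labels at the points $[X_i]_0$, these indices, and the labels at them. By Lemma 8,
$$\Pi_n(\mathcal U)\le(Cn|\mathcal U|WR/\delta_0)^W\,(4n|\mathcal U|)^{20Wh^*+W}\le\exp(CW\log W\log A).\qquad\square$$

*Proof of Corollary 2.* We prove a more general statement. Let the pairs be i.i.d. and $|\mathcal U|\le Cn^3$. Let $g_q\in[0,1]$ be a fixed function of $(X,Y)$ and of the label of $q(X)$. Write $Pg$ and $P_ng$ for the true and empirical means. We claim that with probability at least $1-C/n$,

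$$Pg_q\le8P_ng_q+C\,\Xi/n\qquad\text{for all }q\in\mathcal Q_d.\tag{12}$$

Suppose that $Pg_q>8P_ng_q+\epsilon$, with $\epsilon\ge8/n$. Let $S$ and $S'$ be the sums of $g_q$ over the sample and over an independent copy of it. By Chebyshev's inequality, $S'\ge nPg_q/2$ with conditional probability at least $1/2$. In that case $S'-S\ge\frac35(S'+S)$ and $S'+S\ge n\epsilon/2$.

Swap corresponding observations at random. For a fixed label vector on the double sample, Hoeffding's inequality bounds the probability of these two inequalities by $e^{-n\epsilon/12}$. By Theorem 1, there are at most $e^{C\Xi}$ label vectors, outside a swap-invariant event of probability $1/n$. Taking $\epsilon=C\Xi/n$ proves (12). The corollary is the case $\mathcal U=\{0\}$. □

*Proof of Theorem 2.* Write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product, and fix $q^*\in\mathcal Q_d$. The loss is at most $9$, so we may discard events of probability $C/n$.

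We may assume $\sum Y_i^2\le4n^2$. Comparison with the zero network then gives $|\hat q(X_i)|\le5n$. Take $\mathcal U=n^{-2}\mathbb Z\cap[-5n,5n]$, and let $v$ be the vector of fitted values rounded down to $\mathcal U$. By Theorem 1, $v$ belongs to a set of at most $e^{C\Xi}$ vectors that depends only on the design.

For a fixed vector $g$, (a2) gives
$$P\{2\langle\varepsilon,g\rangle_n>\tfrac14\|g\|_n^2+8t/n\mid X_1,\dots,X_n\}\le e^{-t}.$$
Apply this with $t=C\Xi$ to every possible $v-m$, and to $m-q^*$. Insert the bounds in
$$\|\hat q-m\|_n^2\le\|q^*-m\|_n^2+2\langle\varepsilon,\hat q-m\rangle_n+2\langle\varepsilon,m-q^*\rangle_n+1/n .$$
Rounding costs $O(1/n)$, so we obtain
$$\|\hat q-m\|_n^2\le3\|q^*-m\|_n^2+C\,\Xi/n .$$

Truncation does not increase the left side. Now apply (12) with $g_q=(\tilde q-m)^2/9$, where $\tilde q$ is $q$ truncated and rounded down to $\mathcal U$. This gives $\|\bar q-m\|^2\le C\|q^*-m\|_n^2+C\Xi/n$. Take expectations and minimize over $q^*$. □

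*Proof of Corollary 1.* The squared approximation error of $\mathcal Q_d$ is $O(d^{-2s/p})$ in case (i), by Mhaskar (1996), and $O(1/d)$ in case (ii), by Barron (1993). Apply Theorem 2 with $\Xi=O(d\log^2n)$. □

*Proof of Theorem 3.* By analyticity, some polynomial $\pi$ of degree $k=O(\log n)$ is within $1/n$ of $m$ in $C^r([0,1]^p)$. Choose $b$ at which no derivative of $\Gamma$ vanishes. Finite differences of $\Gamma(a\cdot x+b)$ in $a$, at $a=0$, show that $\pi$ is a uniform limit of networks with $(k+1)^p\le d$ units.

Theorem 2 then gives $\bar q(X_0)-m(X_0)=O_P(\sqrt{\Xi/n})$. This tends to zero, so $\bar q(X_0)=\hat q(X_0)$ with probability tending to one. Hence $g=\hat q-\pi$ satisfies $g(X_0)=O_P(\sqrt{\Xi/n})$.

Consider a line parallel to the $j$-th axis. By Proposition 1, the set $\{|\partial_j^rg|>\lambda\}$ on this line consists of at most $2Z_d+1$ intervals. On each interval, the set $\{|g|\le u\}$ has length at most $C_r(u/\lambda)^{1/r}$. To see this, take the $r$-th divided difference of $g$ at $r+1$ well separated points of the set. By (a1),
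$$P\{|\partial_j^rg(X_0)|>\lambda\}\le P\{|g(X_0)|>u\}+C_rDZ_d\,(u/\lambda)^{1/r}.$$
Therefore $\partial_j^rg(X_0)=O_P(Z_d^{\,r}\sqrt{\Xi/n})$. Since $\Xi=O(d^3)$, the theorem follows. □
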